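# A Short Residual Proof of Semi-Local Convergence for Hybrid Newton-like Inverse Free Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, George, Regmi and Argyros replaced the inverse in a Newton-like algorithm by a finite geometric sum of operators. They proved a semi-local convergence theorem in Banach spaces, assuming majorant conditions on the derivative, a bounded majorizing sequence, and a bound $\gamma<1/2$ on the operator whose powers are summed. Their proof inverts the sum at every iterate. We prove the theorem, with the same majorizing sequence and error bounds, by one short induction that keeps the residual and never inverts the sum. Two of the original hypotheses are not needed. With a modified majorizing sequence, again assumed bounded, the same induction covers $\gamma<1$ and gives bounds that are attained for a family of quadratic equations. We also point out a degenerate case in which the open ball of the original statement must be closed.

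**Keywords:** hybrid Newton-like algorithm; residual; majorizing sequence; Banach space; semi-local convergence

**MSC:** 65J15; 65H10; 49M15

## 1. Introduction

Let $G:\Omega\to T_2$ be Fréchet differentiable, where $T_1,T_2$ are Banach spaces and $\Omega\subset T_1$ is open and convex. We seek a solution $x^*$ of

$$G(x)=0. \tag{1}$$

Write $\mathcal L(T_1,T_2)$ for the bounded linear operators from $T_1$ to $T_2$, and let $L:\Omega\to\mathcal L(T_1,T_2)$ approximate $G'$. The Newton-like algorithm

$$y_{n+1}=y_n-L(y_n)^{-1}G(y_n) \tag{2}$$

has a classical convergence theory [1–3], but each step involves a new inverse. To avoid this cost, Argyros, George, Regmi and Argyros [4] fix an integer $k\ge1$ and an operator $\Delta\in\mathcal L(T_1,T_2)$ with bounded inverse. They set

$$\Gamma(x)=I-\Delta^{-1}L(x),\qquad A(x)=I+\Gamma(x)+\dots+\Gamma(x)^k, \tag{3}$$

and study the hybrid algorithm

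$$x_0\in\Omega,\qquad x_{n+1}=x_n-A(x_n)\Delta^{-1}G(x_n). \tag{4}$$

Related schemes are treated in [5].

The main result of [4] is its Theorem 2. It is semi-local: conditions around $x_0$ yield both a solution and error bounds for (4). The only proof known to us is the original one. It eliminates the residual at every step by writing $G(x_n)=-\Delta A(x_n)^{-1}(x_{n+1}-x_n)$. This calls for the Banach lemma on invertible operators, a bound on each $A(x_n)^{-1}$, and an expansion of $L(x_n)-\Delta A(x_n)^{-1}$.

We keep the residual instead. The identity

$$\Delta^{-1}L(x)A(x)=(I-\Gamma(x))A(x)=I-\Gamma(x)^{k+1} \tag{5}$$

says that one step multiplies the residual $\Delta^{-1}G(x_n)$ by $\Gamma(x_n)^{k+1}$, up to a linearization error. A bound for the residual therefore passes directly from one iterate to the next, and $A(x_n)^{-1}$ plays no part. The restriction $\gamma<1/2$, where $\gamma$ bounds $\|\Gamma\|$, is needed only to start the induction.

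The ingredients are known. Algorithm (4) is a Newton-iterative method with $k+1$ inner steps [2,6], and (5) is equation (15) of [4]. Estimating successive residuals goes back at least to Graves [7] and underlies the inexact Newton theory of Dembo, Eisenstat and Steihaug [8]. Semi-local results for inexact Newton methods appear in [9,10]. Closest to our argument are Ferreira and Svaiter [10], who propagate bounds on the distance from $x_0$ and on the residual together, and Roubal [11], who bounds steps by residuals for a semismooth\* Newton method. Their hypotheses and majorants differ from those of [4], and we use none of their results. Our contribution is to show that this approach gives the exact theorem of [4] in a few lines.

Section 2 contains the proof. Section 3 extends it to $\gamma<1$ with a modified majorizing sequence. Examples follow in Section 4, and Section 5 concludes.

## 2. Semi-Local Analysis

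The open and closed balls with center $x$ and radius $r$ are denoted by $U(x,r)$ and $U[x,r]$. The only result we quote is the mean value inequality.

**Lemma 1** ([12], (8.5.1)). *If $\varphi:[0,1]\to T_1$ is differentiable and $\|\varphi'(\tau)\|\le m(\tau)$ for a continuous function $m$, then $\|\varphi(1)-\varphi(0)\|\le\int_0^1m(\tau)\,d\tau$.*

Suppose:

**(A₁)** There are $\delta\ge0$ and $\gamma\in[0,\frac12)$ with $\|A(x_0)\Delta^{-1}G(x_0)\|\le\delta$. Set

$$b=\gamma+\dots+\gamma^k<1,\qquad \sigma=1+b,\qquad \bar b=\frac1{1-b}.$$

**(A₂)** For some $\rho\in(0,\infty]$, the functions $w,w_1:[0,\rho)\to[0,\infty)$ are continuous and nondecreasing. The sequence given by $\alpha_0=0$, $\alpha_1=\delta$ and

$$
\begin{aligned}
q_{n+1}&=\sigma\left(\int_0^1w\big(\tau(\alpha_{n+1}-\alpha_n)\big)\,d\tau+w_1(\alpha_n)+\bar b\,\gamma^{k+1}\right),\\
\alpha_{n+2}&=\alpha_{n+1}+q_{n+1}(\alpha_{n+1}-\alpha_n)
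\end{aligned}
\tag{6}
$$

is bounded by some $\rho_0<\rho$. Being nondecreasing, it has a limit $\alpha\le\rho_0$.

**(A₃)** $U[x_0,\alpha]\subset\Omega$.

**(A₄)** For all $v,v_1,v_2\in U[x_0,\alpha]$ with $\|v_2-v_1\|<\rho$,

$$
\begin{aligned}
\|\Gamma(v)\|&\le\gamma,\\
\|\Delta^{-1}(G'(v_2)-G'(v_1))\|&\le w(\|v_2-v_1\|),\\
\|\Delta^{-1}(G'(v)-L(v))\|&\le w_1(\|v-x_0\|).
\end{aligned}
$$

These conditions follow from those of [4]; see Remark 1.

**Theorem 1.** *Under (A₁)–(A₄), the iterates (4) are well defined, remain in $U[x_0,\alpha]$, and converge to a solution $x^*\in U[x_0,\alpha]$ of (1). For every $n\ge0$,*

$$\|x_{n+1}-x_n\|\le\alpha_{n+1}-\alpha_n,\qquad \|x^*-x_n\|\le\alpha-\alpha_n. \tag{7}$$

*Each iterate other than $x^*$ lies in the open ball $U(x_0,\alpha)$. All iterates lie there if $\delta$ and all the $q_n$ are positive, in particular if $\delta\gamma>0$.*

**Proof.** Put

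$$r_n=\Delta^{-1}G(x_n),\qquad h_n=-A(x_n)r_n=x_{n+1}-x_n,\qquad d_n=\alpha_{n+1}-\alpha_n.$$

On $U[x_0,\alpha]$ we have $\|A-I\|\le b$ and $\|A\|\le\sigma$. We show by induction that

$$\|x_n-x_0\|\le\alpha_n,\qquad \|h_n\|\le d_n,\qquad \|r_n\|\le\bar b\,d_n. \tag{8}$$

For $n=0$, only the last bound needs proof. From $r_0=-h_0-(A(x_0)-I)r_0$ we get $\|r_0\|\le\delta+b\|r_0\|$, that is, $\|r_0\|\le\bar b\,\delta$.

Assume (8) for some $n$. The segment from $x_n$ to $x_{n+1}$ then lies in $U[x_0,\alpha_{n+1}]$, so we may define

$$\varphi(\tau)=\Delta^{-1}\big(G(x_n+\tau h_n)-\tau L(x_n)h_n\big),\qquad 0\le\tau\le1.$$

By (5) and (A₄), respectively,

$$
\begin{aligned}
\varphi(1)-\varphi(0)&=r_{n+1}-\Gamma(x_n)^{k+1}r_n,\\
\|\varphi'(\tau)\|&=\big\|\Delta^{-1}\big(G'(x_n+\tau h_n)-L(x_n)\big)h_n\big\|\le\big(w(\tau d_n)+w_1(\alpha_n)\big)d_n.
\end{aligned}
$$

Lemma 1, (8) and (6) give

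$$\|r_{n+1}\|\le\left(\int_0^1w(\tau d_n)\,d\tau+w_1(\alpha_n)+\bar b\,\gamma^{k+1}\right)d_n=\frac{d_{n+1}}{\sigma}. \tag{9}$$

Hence $\|h_{n+1}\|\le\sigma\|r_{n+1}\|\le d_{n+1}$. Also $\|r_{n+1}\|\le\bar b\,d_{n+1}$, because $\sigma\bar b\ge1$. This completes the induction.

Since $\sum_{j\ge n}\|h_j\|\le\alpha-\alpha_n$, the iterates converge to some $x^*\in U[x_0,\alpha]$, and (7) holds. By (8), $r_n\to0$, so $G(x^*)=0$ by continuity.

Finally, if $\alpha_n<\alpha$, then $x_n\in U(x_0,\alpha)$ by (8). If $\alpha_n=\alpha$, then $x_n=x^*$ by (7). The second case cannot occur when $\delta$ and all the $q_n$ are positive, since $\{\alpha_n\}$ is then strictly increasing. $\square$

**Remark 1.**

(1) Theorem 1 gives Theorem 2 of [4], whose conditions are labelled (H₁)–(H₇). Condition (A₁) is (H₁). The recurrence (6) is that of (H₃) after the substitution $\tau\mapsto1-\tau$, and its bound $\rho_0<\rho$ is part of (H₄). Condition (A₃) is (H₇). Condition (A₄) follows from (H₆), which is imposed on the larger set $U(x_0,\rho)\cap\Omega$. The statement in [4] lists only (H₁)–(H₅), but (H₆) and (H₇) are introduced before it and are needed in its proof. Without (H₆), the functions $w,w_1$ would be unrelated to $G$.

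(2) We use neither the center condition (H₅) nor the requirement $q_{n+1}<1$ in (H₄). Condition (H₂) serves only to specify $\rho$.

(3) In [4], all iterates are asserted to lie in the open ball, and the proof tacitly takes $\alpha_n<\alpha$. Theorem 1 gives that assertion whenever this strict inequality holds. Otherwise the assertion can be false, as Example 2 shows.

## 3. Error Analysis

The proof above uses only two properties of $\bar b$, namely $\sigma\bar b\ge1$ and $\|r_0\|\le\bar b\,\delta$. Any number with these properties can take its place.

**Theorem 2.** *Let $\gamma\in[0,1)$ and $\sigma=1+\gamma+\dots+\gamma^k$. Let $\delta\ge0$ and $c$ satisfy*

$$\|A(x_0)\Delta^{-1}G(x_0)\|\le\delta,\qquad \|\Delta^{-1}G(x_0)\|\le c\,\delta,\qquad \sigma c\ge1. \tag{10}$$

*Define $\{\beta_n\}$ by $\beta_0=0$, $\beta_1=\delta$ and (6), with $c$ in place of $\bar b$. Suppose that (A₂)–(A₄) hold for this sequence and its limit $\beta$. Then the conclusions of Theorem 1 hold with $\beta_n,\beta$ in place of $\alpha_n,\alpha$.*

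**Proof.** Write $c$ for $\bar b$ and $\beta_n$ for $\alpha_n$ in (8). The case $n=0$ is now contained in (10). The rest of the proof of Theorem 1 applies unchanged. $\square$

If $\|\Gamma(x_0)\|\le\gamma$ and $\|\Delta^{-1}G(x_0)\|\le\eta$, then (10) holds with $\delta=\sigma\eta$ and $c=1/\sigma$. The term $\sigma\bar b\,\gamma^{k+1}$ in $q_{n+1}$ then becomes $\gamma^{k+1}$. As $\gamma\uparrow\frac12$, the former tends to $1-2^{-k-1}$ and the latter to $2^{-k-1}$. This choice may enlarge $\delta$. The next one keeps $\delta$ and never worsens the bounds.

**Proposition 1.** *Suppose that (A₁)–(A₄) hold with $\delta>0$, and let*

$$c=\max\left\{\frac1\sigma,\ \frac{\|\Delta^{-1}G(x_0)\|}{\delta}\right\}.$$

*Then Theorem 2 applies, and $\|x^*-x_n\|\le\beta-\beta_n\le\alpha-\alpha_n$ for every $n\ge0$.*

**Proof.** Condition (10) holds, and $c\le\bar b$ by the case $n=0$ of (8). Since $w$ and $w_1$ are nondecreasing, induction in (6) gives

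$$\beta_n\le\alpha_n,\qquad 0\le\beta_{n+1}-\beta_n\le\alpha_{n+1}-\alpha_n.$$

Thus (A₂)–(A₄) hold for $\{\beta_n\}$. Summing the second inequality from $n$ onward finishes the proof. $\square$

**Remark 2.** The proof of Theorem 2 uses (3) and the bound on $\Gamma$ only through

$$\|A(v)\|\le\sigma,\qquad \|I-\Delta^{-1}L(v)A(v)\|\le\theta,$$

with $\theta=\gamma^{k+1}$. It therefore applies to any map $A:\Omega\to\mathcal L(T_1,T_1)$ that satisfies these two bounds on the ball for some constants $\sigma>0$ and $\theta\ge0$. One replaces $\gamma^{k+1}$ by $\theta$ in (6), drops the first inequality of (A₄), and keeps the other hypotheses. Such an $A(v)$ need not be invertible.

## 4. Numerical Examples

In both examples $T_1=T_2=\Omega=\mathbb R$, $\Delta=1$, $x_0=0$, and $k\ge1$ is arbitrary.

**Example 1** (The bounds of Theorem 2 are attained). Let $K,\eta>0$ and $\gamma,\mu\ge0$ satisfy $\gamma+\mu<1$ and $2K\eta\le(1-\gamma-\mu)^2$. Take

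$$G(x)=-\eta+(1-\gamma-\mu)x-\frac K2x^2,\qquad L\equiv1-\gamma.$$

Then $\Gamma\equiv\gamma$ and $A\equiv\sigma$, and (A₄) holds with $\rho=\infty$, $w(t)=Kt$ and $w_1(t)=\mu+Kt$. Algorithm (4) reads $x_{n+1}=p(x_n)$, where

$$p(t)=t-\sigma G(t),\qquad p'(t)=\gamma^{k+1}+\sigma(\mu+Kt).$$

The function $p$ increases on $[0,\infty)$, and $p(0)>0$. Hence the iterates increase to the smaller root $t^*$ of $G$. Since $p$ is quadratic,

$$x_{n+2}-x_{n+1}=\left(\gamma^{k+1}+\sigma\Big(\mu+Kx_n+\frac K2(x_{n+1}-x_n)\Big)\right)(x_{n+1}-x_n).$$

This is the recurrence for $\{\beta_n\}$ with $c=1/\sigma$ and $\delta=\sigma\eta$. Therefore $x_n=\beta_n$ and $|x^*-x_n|=\beta-\beta_n$ for all $n$. Every estimate in the induction step is an equality here.

For instance, $\gamma=\frac34$, $\mu=0$, $K=1$ and $\eta=\frac3{128}$ give $x^*=\frac18$. Theorem 2 applies to these data, although the condition $\gamma<\frac12$ fails.

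**Example 2** (The ball cannot always be open). Let $G(x)=x-1$ and $L\equiv1$. Conditions (H₁)–(H₇) of [4] hold with $\gamma=0$, $\delta=1$, $w=w_1=0$, $w_0(t)=t/2$, $\rho=2$ and $\rho_0=3/2$. Here $\alpha_n=\alpha=1$ for $n\ge1$. The first iterate is $x_1=x^*=1$, which lies on the boundary of $U[x_0,\alpha]$.

## 5. Concluding Remarks

The semi-local theorem of [4] follows from the identity (5), the mean value inequality, and one induction on steps and residuals. No invertibility of the finite sum is used, and the constant $\bar b$ comes from a single triangle inequality at $x_0$. Replacing it by a constant that satisfies (10) extends the theorem to $\gamma<1$, provided that (A₂)–(A₄) hold for the resulting sequence. It would be of interest to carry the same argument over to multistep hybrid algorithms.

## References

1. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*, 2nd ed.; Pergamon Press: Oxford, UK, 1982.
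2. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
3. Yamamoto, T. A convergence theorem for Newton-like methods in Banach spaces. *Numer. Math.* **1987**, *51*, 545–557.
4. Argyros, I.K.; George, S.; Regmi, S.; Argyros, C.I. Hybrid Newton-like inverse free algorithms for solving nonlinear equations. *Algorithms* **2024**, *17*, 154.
5. Argyros, I.K.; George, S. On the implementation of iterative methods without inverse updating for solving equations in Banach spaces. *Int. J. Comput. Methods* **2025**, *22*(2). doi:10.1142/S0219876224500518.
6. Sherman, A.H. On Newton-iterative methods for the solution of systems of nonlinear equations. *SIAM J. Numer. Anal.* **1978**, *15*, 755–771.
7. Graves, L.M. Some mapping theorems. *Duke Math. J.* **1950**, *17*, 111–114.
8. Dembo, R.S.; Eisenstat, S.C.; Steihaug, T. Inexact Newton methods. *SIAM J. Numer. Anal.* **1982**, *19*, 400–408.
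9. Guo, X. On semilocal convergence of inexact Newton methods. *J. Comput. Math.* **2007**, *25*, 231–242.
10. Ferreira, O.P.; Svaiter, B.F. A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance. *J. Complex.* **2012**, *28*, 346–363.
11. Roubal, T. On semilocal convergence of a semismooth\* Newton method. *arXiv* **2026**, arXiv:2611.32177.
12. Dieudonné, J. *Foundations of Modern Analysis*; Academic Press: New York, NY, USA, 1960.
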